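# SHARP RATES FOR SELECTING A MINIMAL ELEMENT UNDER DYADIC TIME REFINEMENT IN LIPSCHITZ MULTIOBJECTIVE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigue, Ahmadi, Hayes, and Langlois showed that minimal elements of the Euler discretizations of a multiobjective optimal control problem, with time steps $h=T/2^r$, can be selected one after another so as to converge. This paper determines how fast such a selection can converge when it uses only the discrete problems met so far. The data are bounded and Lipschitz in the state, there are $p\ge2$ objectives, and the ordering cone is closed, convex, and pointed, with nonempty interior. Let $\omega_r\ge1$ be nondecreasing with $\omega_{r+1}/\omega_r\to1$. A deterministic procedure can guarantee the error $O(\omega_rh)$ if and only if $\sum1/\omega_r<\infty$. For randomized procedures the criterion is $\sum1/\omega_r^2<\infty$ when $p\ge3$, and the optimal error is $h\log\log(1/h)$ when $p=2$. In particular, no such procedure is of first order, although the discretization is.

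**Key words.** multiobjective optimal control, discrete approximation, minimal elements, lower bounds, randomized algorithms, variational principles

**AMS subject classifications.** 49M25, 90C29, 65Y20, 68W20

## 1. Introduction

A common way to solve an optimal control problem is to discretize it and halve the time step $h$ until the answer settles. With one objective, the Euler scheme gives the optimal value with error $O(h)$ [15]. With several objectives, each discrete problem has a whole set of minimal elements. A decision maker who wants one solution must choose an element at each level of refinement, and the answer settles only if these choices are coordinated.

Guigue, Ahmadi, Hayes, and Langlois [10, section 5] showed that they can be coordinated. Using the dyadic refinement of Bellman [3], their Procedure 1 evaluates the current control on the next grid and passes to a minimal element preferred to the resulting cost. The selected elements converge [10, Proposition 5.7]. No rate is given, and minimality of the limit is obtained under an additional assumption on the objective space.

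Related work approximates the whole minimal element set, through viability kernels [9] or an augmented Hamilton–Jacobi equation [12]. Hölder estimates for perturbed minimal element sets are known under growth conditions [2]. The constructive and logical content of Ekeland's principle, which is closely related to the choice of one minimal element, is studied in [5, 8]. We know of no earlier rate for the selection problem in the general class of [10], and of no lower bound beyond the error of the discretization itself.

This paper gives matching upper and lower bounds for that class, when the ordering cone has nonempty interior. They concern procedures whose output at each level depends only on the discrete problems met so far. In the following summary, $\epsilon>0$ is arbitrary and $p$ is the number of objectives.

| Procedure | Can be guaranteed | Cannot be guaranteed |
|---|---|---|
| deterministic, $p\ge2$ | $O(h\log^{1+\epsilon}(1/h))$ | $O(h\log(1/h))$ |
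| randomized, $p\ge3$ | $O(h\log^{1/2+\epsilon}(1/h))$ | $O(h\log^{1/2}(1/h))$ |
| randomized, $p=2$ | $O(h\log\log(1/h))$ | any smaller order |

Section 2 formulates the problem and states the exact criteria. Section 3 introduces a scalar test for minimality and shows that first order is available with hindsight, so the logarithms are the price of choosing as one goes. The deterministic procedure of section 4 is a quantitative form of the successive perturbations used in the variational principles of Ekeland [6] and of Borwein and Preiss [4]. In section 5, a random time in the Hopf–Lax formula [7] halves the exponent of the logarithm. In section 6, the $\epsilon$-constraint method [13] with a random bound gives the rate for two objectives.

The lower bounds are proved in section 7. The one for $p\ge3$ adds oscillations across the gradient of a surface. This idea is borrowed from the construction of Nash [14] and from the orthogonal moves in balancing games [16], and it is carried out with a covering of the kind used for slowly varying metrics [11, section 1.4]. Section 8 discusses the scope of the results.

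## 2. The multiobjective optimal control problem and the selection of minimal elements

Throughout, $p\ge2$, and $D\subset\mathbf R^p$ is a closed pointed convex cone with nonempty interior. We write $|\cdot|$ for the Euclidean norm and its operator norm, $B$ for the closed unit ball, and $\mathcal H$ for the Hausdorff distance. An element $z$ of a set $K$ is *minimal* if $K\cap(z-D)=\{z\}$, and *weakly minimal* if $K\cap(z-\operatorname{int}D)=\emptyset$. The set of minimal elements is $\mathcal E(K,D)$.

As in [10], a *problem* consists of a system and a cost
$$\dot x=f(x,u),\quad x(0)=x_0\in\mathbf R^n,\qquad J(u(\cdot))=\int_0^TL(x,u)\,dt\in\mathbf R^p .$$
The controls are measurable, with values in a nonempty compact set $U$. The functions $f$ and $L$ are continuous, bounded, and Lipschitz in $x$ uniformly in $u$. Let $Y$ be the closure of the set of all costs, and let $V=\mathcal E(Y,D)$.

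At *level* $r$ the time step is $h_r=T/2^r$. The discrete trajectories and costs are
$$x_{i+1}=x_i+h_rf(x_i,u_i),\qquad h_r\sum_{i=0}^{2^r-1}L(x_i,u_i),\qquad u_i\in U.$$
The discrete costs form a compact set $Y_r$. Let $V_r=\mathcal E(Y_r,D)$.

We use the following theorem of Sandberg [15]. Consider a differential inclusion whose right-hand side is bounded and Lipschitz, with nonempty compact values that need not be convex. Its reachable set at time $T$ and that of its Euler scheme with step $h$ are within Hausdorff distance $Ch$. Here $C$ depends only on $T$, the dimension, the bound, and the Lipschitz constant. Applied to $(x,y)\mapsto\{(f(x,u),L(x,u)):u\in U\}$, together with Filippov's selection lemma, this gives
$$\mathcal H(Y_r,Y)\le Ch_r. \tag{2.1}$$
In particular, every limit of a sequence $z_r\in V_r$ is a weakly minimal element of $Y$.

**Definition 2.1.** *The data of level $r$ are $T$, $x_0$, $U$, $f$, given bounds and Lipschitz constants for $f$ and $L$, and the functions $L(x,\cdot)$ at all states $x$ visited by discrete trajectories of levels $0,\dots,r$. A deterministic procedure is a sequence of maps, the $r$th of which assigns a point $z_r\in\mathbf R^p$ to the data of level $r$. In a randomized procedure the maps also depend measurably on a random seed, whose law does not depend on the problem.*

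These data determine every discrete cost up to level $r$, and the amount of computation is not restricted. Procedure 1 of [10] is an example, once its free choices are fixed by a rule based on these data.

**Definition 2.2.** *A loss is a nondecreasing sequence $\omega_r\ge1$ with $\omega_{r+1}/\omega_r\to1$. A procedure achieves this loss if, for every problem, almost surely there is $z\in V$ with*
$$|z_r-z|=O(\omega_rh_r). \tag{2.2}$$
*The point $z$ and the implied constant may depend on the problem and on the seed.*

For any loss, $\sum_{q\ge r}\omega_qh_q=O(\omega_rh_r)$. The estimate in (2.2) therefore follows from the same estimate for $|z_{r+1}-z_r|$. Our main result is the following.

**Proposition 2.3.** *Let $(\omega_r)$ be a loss.*

(i) *Some deterministic procedure achieves it if and only if $\sum1/\omega_r<\infty$.*

(ii) *For $p\ge3$, some randomized procedure achieves it if and only if $\sum1/\omega_r^2<\infty$.*

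(iii) *For $p=2$, some randomized procedure achieves it if and only if $\liminf\omega_r/\log r>0$.*

*When the condition holds, the procedure can be chosen with $z_r\in V_r$ for all $r$. When it fails, every procedure of the corresponding kind has a problem, with $n=p+2$, on which almost surely (2.2) holds for no weakly minimal element $z$ of $Y$.*

Sufficiency is proved in Propositions 4.1, 5.3, and 6.3, and necessity in Propositions 7.3 and 7.5.

## 3. Mathematical preliminaries

This section turns minimality into a bound on the rate of descent of a scalar function. Since $D$ is closed, convex, and pointed, there are a unit vector $\lambda$ and a number $\mu\in(0,1]$ with $\langle\lambda,y\rangle\ge\mu|y|$ on $D$. For a nonempty compact set $K$, define
$$F_K(y)=\langle\lambda,y\rangle+2\operatorname{dist}(y,K+D).$$
This function is $3$-Lipschitz. Its minimum is $\min_K\langle\lambda,\cdot\rangle$ and is attained.

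**Lemma 3.1.** *If $y\notin\mathcal E(K,D)$, there is a unit vector $v$ with $F_K(y+tv)\le F_K(y)-\mu t$ for all small $t>0$.*

*Proof.* If $y$ is outside the closed set $K+D$, move towards a nearest point of that set. Then $F_K$ decreases at rate at least $1$. Otherwise $y=k+d$ with $k\in K$ and $d\in D\setminus\{0\}$, and we take $v=-d/|d|$. ∎

Write $F=F_Y$, $F_r=F_{Y_r}$, and $\delta_r=2Ch_r$. By (2.1),
$$|F_r-F|\le\delta_r,\qquad |F_{r+1}-F_r|\le\tfrac32\delta_r . \tag{3.1}$$

**Corollary 3.2.** *Every minimizer of $F$ belongs to $V$ and lies within $4\delta_r/\mu$ of $V_r$. Every minimizer of $F_r$ belongs to $V_r$ and lies within $4\delta_r/\mu$ of $V$.*

*Proof.* Let $z$ minimize $F$, and let $y$ minimize $F_r+\frac\mu2|\cdot-z|$. By Lemma 3.1, $z\in V$ and $y\in V_r$. Moreover, $\frac\mu2|y-z|\le F_r(z)-F_r(y)\le2\delta_r$. The second assertion is symmetric. ∎

Thus a first-order convergent sequence $z_r\in V_r$ always exists, and at each separate level one can find a point within $O(h_r)$ of $V$. The difficulty is to approach one fixed point of $V$ without knowing the later levels.

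## 4. A deterministic procedure

We penalize movement away from the current point and raise the penalty slightly at each level. The penalty must stay below $\mu$, which is where summability enters.

*Procedure A.* Suppose that $S=\sum1/\omega_r<\infty$. Put $s_0=0$ and $s_{r+1}=s_r+\mu/(2S\omega_r)$.

*Step 1.* Let $z_0$ minimize $F_0$.

*Step 2.* Given $z_r$, let $z_{r+1}$ minimize $F_{r+1}+s_{r+1}|\cdot-z_r|$, and repeat.

**Proposition 4.1.** *If $\sum1/\omega_r<\infty$, Procedure A achieves the loss $(\omega_r)$, with $z_r\in V_r$.*

*Proof.* The definition of $z_r$ and the triangle inequality give
$$F_r(y)\ge F_r(z_r)-s_r|y-z_r|\quad\text{for all }y. \tag{4.1}$$
Since $s_r\le\mu/2$, Lemma 3.1 gives $z_r\in V_r$. We also have
$$F_{r+1}(z_{r+1})+s_{r+1}|z_{r+1}-z_r|\le F_{r+1}(z_r).$$
Combining this with (3.1) and with (4.1) at $y=z_{r+1}$ yields $(s_{r+1}-s_r)|z_{r+1}-z_r|\le3\delta_r$. Hence $z_r$ converges to a point $z$ at the rate (2.2). In the limit, (4.1) gives $F(y)\ge F(z)-\frac\mu2|y-z|$, so $z\in V$. ∎

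## 5. A randomized procedure

We now use a quadratic penalty whose strength is governed by a random time. Lemma 5.1 bounds the movement of the selected point, and Lemma 5.2 shows that a bound for its squared slope grows on average by only $O(\omega_r^{-2})$ per level.

Suppose that $\sum1/\omega_r^2<\infty$, and put $\tau_r=\delta_r\omega_r^2$. We begin at a level beyond which $\frac12\tau_r\le\tau_{r+1}\le\frac23\tau_r$. At earlier levels, any point of $V_r$ is returned. Define
$$W_r(c,t)=\min_y\Big(F_r(y)+\frac{|y-c|^2}{2t}\Big).$$
Ties between minimizers are broken lexicographically. Every minimizer satisfies $|y-c|\le6t$, so $W_r(c,\cdot)$ is Lipschitz with an absolute constant. It is also nonincreasing. For $0<\sigma<t$, expanding the squares gives
$$\frac{\sigma|v|^2}2+\frac{|y-c-\sigma v|^2}{2(t-\sigma)}=\frac{|y-c|^2}{2t}+\frac{\sigma|y-c-tv|^2}{2t(t-\sigma)}. \tag{5.1}$$

A *configuration* at level $r$ is a triple $(c_r,b_r,t_r)$ with $\tau_r\le t_r<b_r\le2\tau_r$. Its point $z_r$ is the minimizer in $W_r(c_r,t_r)$, and its *slope* is $s_r=|z_r-c_r|/t_r$. Thus
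$$F_r(y)\ge F_r(z_r)-s_r|y-z_r|-\frac{|y-z_r|^2}{2\tau_r}\quad\text{for all }y. \tag{5.2}$$

*Procedure B.*

*Step 1 (start).* Let $c_r$ minimize $F_r$, put $b_r=2\tau_r$, and draw $t_r$ uniformly from $[\tau_r,b_r)$, independently of the past. Then $z_r=c_r$ and $s_r=0$.

*Step 2 (partition).* Return $z_r$. Partition $[\tau_r,b_r)$, without reference to $t_r$, as follows. Put $a_0=\tau_r$. Given $a_i<b_r$, write the minimizer in $W_r(c_r,a_i)$ as $c_r+a_iv_i$, and put
$$\sigma_i=a_i-\tau_{r+1},\qquad \Delta_i(t)=\frac{\sigma_i|v_i|^2}2+W_r(c_r+\sigma_iv_i,\,t-\sigma_i)-W_r(c_r,t).$$
Let $a_{i+1}$ be the first $t>a_i$ at which $t=b_r$, or $t=a_i+\tau_{r+1}$, or $\Delta_i(t)=6\delta_r$.

*Step 3 (update).* For the index $i$ with $t_r\in[a_i,a_{i+1})$, put
$$(c_{r+1},b_{r+1},t_{r+1})=(c_r+\sigma_iv_i,\ a_{i+1}-\sigma_i,\ t_r-\sigma_i).$$

*Step 4 (test).* Increase $r$ by one. Go to Step 1 if $s_r>\mu/2$, and to Step 2 otherwise.

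By (5.1), $\Delta_i\ge0$ and $\Delta_i(a_i)=0$. The functions $\Delta_i$ have a common Lipschitz constant, so the partition is finite.

The next two lemmas concern a *run*, meaning a start followed by Steps 2 and 3 at all later levels, with the test ignored. Put
$$P_r=\frac{W_r(c_r,\tau_r)-W_r(c_r,b_r)+6\delta_r}{b_r-\tau_r}>0 .$$

**Lemma 5.1.** *Along a run, $|z_{r+2}-z_{r+1}|\le27\delta_r\omega_r$ and $s_{r+1}\le2\sqrt{P_{r+1}}+48/\omega_r$.*

*Proof.* Define the excess
$$X_r(y,t)=F_r(y)+\frac{|y-c_r|^2}{2t}-W_r(c_r,t)\ge0 .$$
Let $i$ be the index chosen in Step 3. For $t\in[a_i,a_{i+1}]$ put $t'=t-\sigma_i$. Since $\sigma_i\ge\tau_r/3$, $t\le2\tau_r$, and $t'\le4\tau_r/3$, we have $\sigma_i/(2tt')\ge1/(16\tau_r)$. Also $c_r+tv_i=c_{r+1}+t'v_i$. Hence (5.1), (3.1), and $\Delta_i(t)\le6\delta_r$ give
$$X_r(y,t)+\frac{|y-c_{r+1}-t'v_i|^2}{16\tau_r}\le X_{r+1}(y,t')+9\delta_r . \tag{5.3}$$

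Take $t=t_r$. We have $X_{r+1}(z_{r+1},t_{r+1})=0$, while (5.3) at the next level gives $X_{r+1}(z_{r+2},t_{r+1})\le9\delta_{r+1}$. So $z_{r+1}$ and $z_{r+2}$ lie within $12\delta_r\omega_r$ and $15\delta_r\omega_r$, respectively, of $c_{r+1}+t_{r+1}v_i$. This proves the first estimate.

Next, (5.3) shows that for any $t'\in[\tau_{r+1},b_{r+1}]$ the minimizer $y$ in $W_{r+1}(c_{r+1},t')$ satisfies
$$|(y-c_{r+1})/t'-v_i|\le24/\omega_r . \tag{5.4}$$
Let $y$ be the minimizer for $t'=\tau_{r+1}$. Using it as a competitor at time $b_{r+1}$ gives
$$P_{r+1}\ge\frac{|y-c_{r+1}|^2}{2\tau_{r+1}b_{r+1}}\ge\frac{|y-c_{r+1}|^2}{4\tau_{r+1}^2}.$$
The second estimate follows by applying (5.4) at $\tau_{r+1}$ and at $t_{r+1}$. ∎

**Lemma 5.2.** *Along a run, $P_r+12\sum_{q\ge r}\omega_q^{-2}$ is a supermartingale with respect to the successive indices chosen in Step 3.*

*Proof.* The indices chosen before level $r$ determine $c_r$ and $b_r$. Conditionally on them, $t_r$ is uniform on $[\tau_r,b_r)$. If the next index is $i$, then (3.1) and the definition of $\Delta_i$ give
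$$(a_{i+1}-a_i)P_{r+1}\le W_r(c_r,a_i)-W_r(c_r,a_{i+1})+\big(6\delta_r-\Delta_i(a_{i+1})\big).$$
The term in parentheses is at most $6\delta_r$. It vanishes unless the interval is the last one or has length $\tau_{r+1}$, and there are at most $1+(b_r-\tau_r)/\tau_{r+1}$ such intervals. Sum over $i$ and divide by $b_r-\tau_r$. The conditional expectation of $P_{r+1}$ is then at most $P_r+6\delta_r/\tau_{r+1}\le P_r+12\omega_r^{-2}$. ∎

**Proposition 5.3.** *If $\sum1/\omega_r^2<\infty$, Procedure B achieves the loss $(\omega_r)$, with $z_r\in V_r$.*

*Proof.* Every point returned in Step 2 has $s_r\le\mu/2$, so it belongs to $V_r$ by (5.2) and Lemma 3.1.

A run started at level $m$ has $P_m=6\omega_m^{-2}$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big(\sup_{r\ge m}P_r>\frac{\mu^2}{64}\Big)\le\frac{64\cdot18}{\mu^2}\sum_{q\ge m}\omega_q^{-2}.$$
For large $m$ this is below $1/2$, and $48/\omega_m\le\mu/4$. By Lemma 5.1, a start at such a level is followed by another start with probability at most $1/2$. Hence there are almost surely finitely many starts. Lemma 5.1 then gives convergence to a point $z$ at the rate (2.2).

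Since $\omega_r\to\infty$, both $|z_r-z|$ and $\delta_r$ are $o(\tau_r)$. For a unit vector $v$ and $t=\mu\tau_r/2$, inequality (5.2) gives
$$F(z+tv)\ge F(z)-\tfrac34\mu t-o(t).$$
As $\tau_r\to0$, Lemma 3.1 shows that $z\in V$. ∎

## 6. A faster randomized procedure for two objectives

For $p=2$ a point can be dominated from only two sides. We keep a bound on the rate of descent for each side and try, alternately, to reset one of the two bounds to zero. Lemma 6.2 shows that an attempt fails with probability at most $1/4$.

After a linear change of coordinates, $D=\{(x,t):t\ge|x|\}$. The function $g(x)=\min\{t:(x,t)\in Y+D\}$ is $1$-Lipschitz. The point $(x,g(x))$ belongs to $V$ if
$$g(\xi)>g(x)-|\xi-x| \tag{6.1}$$
for all $\xi\ne x$. By the Lipschitz property, it is enough to check (6.1) at points arbitrarily close to $x$ on each side.

The same holds for each $Y_r$. Let $g_q$ be the function associated with $Y_{2q}$. By (2.1) there is a known constant $C'$ such that the functions associated with $Y_{2q}$ and $Y_{2q+1}$ differ from $g$ by at most $\epsilon_q=C'4^{-q}$.

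For $\alpha,\beta\ge0$, a triple $a<x<b$ is an *$(\alpha,\beta)$-bracket of stage $q$* if
$$g_q(a)+\alpha(x-a)\ge g_q(x)+10\epsilon_q,\qquad g_q(b)+\beta(b-x)\ge g_q(x)+10\epsilon_q .$$
Its length is $b-a$. These inequalities remain true for $g_{q+1}$ with $30\epsilon_{q+1}$ in place of $10\epsilon_q$. In particular, the triple is also a bracket of stage $q+1$.

**Lemma 6.1.** *Let $(a,x,b)$ be an $(\alpha,\beta)$-bracket of stage $q$. For every $\gamma>0$, the interval $[a,b]$ contains an $(\alpha+\gamma,\beta+\gamma)$-bracket of stage $q$ with length at most $20\epsilon_q/\gamma$. If $\alpha,\beta<1$, each of $V_{2q}$ and $V_{2q+1}$ has a point with abscissa in $[a,b]$.*

*Proof.* Put $\rho(t)=\max(\beta t,-\alpha t)$, and let $y$ minimize $g_q+\rho(\cdot-x)$ on $[a,b]$. Then $a<y<b$. By subadditivity, $g_q(\xi)+\rho(\xi-y)-g_q(y)$ is nonnegative on $[a,b]$ and is at least $10\epsilon_q$ at both endpoints. The required bracket is
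$$\big(\max(a,y-10\epsilon_q/\gamma),\ y,\ \min(b,y+10\epsilon_q/\gamma)\big).$$
If $\alpha,\beta<1$, the test (6.1) gives $(y,g_q(y))\in V_{2q}$. The same argument applies at level $2q+1$, where the margins are at least $6\epsilon_q$. ∎

A *right phase* with parameter $\gamma$ begins with an $(\alpha,\beta)$-bracket $(a_m,x_m,b_m)$ of stage $m$. We require $\alpha,\beta\in[\gamma,1)$ and length at most $20\epsilon_m/\gamma$. Put $H_q(\xi)=g_q(\xi)+\beta\xi$ and $H(\xi)=g(\xi)+\beta\xi$. Draw $w$ uniformly from $H_m(x_m)+[3\epsilon_m,7\epsilon_m]$, using fresh randomness. For $q>m$ define
$$\begin{aligned}
x_q&=\max\{\xi\in[x_m,b_m]:H_q(\xi)\le w-5\epsilon_q\},\\
b_q&=\max\{\xi\in[x_m,b_m]:H_q(\xi)\le w+5\epsilon_q\},\\
a_q&=\max(a_{q-1},\,x_q-20\epsilon_q/\gamma).
\end{aligned}$$
We have $H_q(x_m)<w-5\epsilon_q$ and $H_q(b_m)>w+5\epsilon_q$. So these points exist, with $H_q(x_q)=w-5\epsilon_q$ and $H_q(b_q)=w+5\epsilon_q$. From $|H_q-H|\le\epsilon_q$ we obtain
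$$x_{q-1}\le x_q<b_q\le b_{q-1},\qquad H(b_q)\le w+6\epsilon_q<w+2\epsilon_{q-1}\le H(b_{q-1}). \tag{6.2}$$

At the stages $q=m+1,m+2,\dots$, the phase takes the first applicable alternative.

(a) If $b_q-x_q>480\epsilon_q/\gamma$, it *fails*, and ends with $(a_{q-1},x_{q-1},b_{q-1})$ as its bracket of stage $q$.

(b) If $(a_q,x_q,b_q)$ is an $(\alpha,\beta)$-bracket of stage $q$, it continues with this bracket.

(c) Otherwise it *succeeds*, and ends with the bracket provided by the next lemma.

A *left phase* is the mirror image of a right phase.

**Lemma 6.2.** *A right phase fails with probability at most $1/4$. If it succeeds at stage $q$, one of $(a_{q-1},x_{q-1},x_q)$ and $(a_{q-1},a_q,x_q)$ is an $(\alpha,0)$-bracket of stage $q$.*

*Proof.* Part 1 (failure). Let $\nu$ be the image of Lebesgue measure on $[x_m,b_m]$ under the map $\xi\mapsto\min_{[\xi,b_m]}H$. It does not depend on $w$, and its mass is at most $20\epsilon_m/\gamma$. The map sends $(x_q,b_q]$ into $[w-6\epsilon_q,w+6\epsilon_q]$. Failure at any stage therefore implies that the Hardy–Littlewood maximal function of $\nu$ exceeds $40/\gamma$ at $w$.

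By the weak type inequality on the line, the set of such $w$ has measure at most $2\nu(\mathbf R)\gamma/40\le\epsilon_m$. The range of $w$ has length $4\epsilon_m$.

Part 2 (success). Put $\Phi(\xi)=g_q(\xi)-\alpha\xi$. The triple $(a_q,x_q,b_q)$ satisfies the second bracket inequality, so it violates the first. Together with the previous bracket, this gives
$$\Phi(a_q)<\Phi(x_q)+10\epsilon_q,\qquad\Phi(a_{q-1})\ge\Phi(x_{q-1})+30\epsilon_q .$$
If $\Phi(x_q)\ge\Phi(x_{q-1})+10\epsilon_q$, the first triple in the statement is an $(\alpha,0)$-bracket. Otherwise $\Phi(a_q)<\Phi(a_{q-1})-10\epsilon_q$. Then $a_q\ne a_{q-1}$, so $x_q-a_q=20\epsilon_q/\gamma$ and
$$g_q(x_q)-g_q(a_q)>20\alpha\epsilon_q/\gamma-10\epsilon_q\ge10\epsilon_q .$$
In this case the second triple is an $(\alpha,0)$-bracket. ∎

*Procedure C.* Put $\gamma_j=1/(4\log(j+2))$, and begin with $q=0$ and $j=1$.

*Step 1 (start).* Let $x$ minimize $g_q$. Take the $(\gamma_j,\gamma_j)$-bracket $(x-10\epsilon_q/\gamma_j,\,x,\,x+10\epsilon_q/\gamma_j)$.

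*Step 2.* Perform phase $j$ with parameter $\gamma_j$. It is a right phase for even $j$ and a left phase for odd $j$.

*Step 3.* If the phase ends, increase $j$ by one and shorten the final bracket by Lemma 6.1 with $\gamma=\gamma_j$. Go to Step 2 if both new parameters are below $1$, and to Step 1 otherwise.

The last bracket obtained at stage $q$ has parameters below $1$. We use it to choose $z_{2q}$ and $z_{2q+1}$ as in Lemma 6.1.

**Proposition 6.3.** *For $p=2$, Procedure C returns $z_r\in V_r$, and almost surely $|z_r-z|=O(h_r\log r)$ for some $z\in V$.*

*Proof.* Part 1 (convergence). Put $m_j=\lceil\log j\rceil$. By Lemma 6.2, the probability that the $m_j$ phases $j,j-2,\dots,j-2m_j+2$ all occur and fail is at most $4^{-\log j}$, which is summable. Hence, almost surely, for every large $j$ such that phase $j$ ends, each side has had a success among the last $2m_j$ phases.

A success resets the parameter of its side to zero. The new parameters in Step 3 are therefore at most $2m_j\gamma_{j-2m_j}$, which tends to $1/2$. So there are finitely many starts, and the brackets are eventually nested.

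At stage $q$ we have $j\le q+1$. The bracket thus has length at most $500\epsilon_q/\gamma_j=O(\epsilon_q\log q)$. Let $x^*$ be the common point of the nested brackets. The stated rate holds with $z=(x^*,g(x^*))$.

Part 2 (minimality). Suppose that, after the last start, a right phase continues or succeeds at stage $q$. Then $x^*\le b_q$. By (6.2) and $\beta<1$,
$$g(b_{q-1})+b_{q-1}>g(b_q)+b_q\ge g(x^*)+x^* .$$
So (6.1) holds at $x^*$ with $\xi=b_{q-1}>x^*$. Left phases give such points on the left in the same way. If there are infinitely many phases, each side has infinitely many successes, and $z\in V$.

Otherwise one phase never ends, say a right phase. The right side has just been treated. Since $x_q$ increases to $x^*$, the first bracket inequality gives
$$g(a_q)-a_q>g(x_q)-x_q\ge g(x^*)-x^* .$$
This is (6.1) with $\xi=a_q<x^*$, so again $z\in V$. ∎

## 7. Lower bounds

Section 7.1 reduces the lower bounds to the construction of graphs that become steep wherever the procedure goes. Curves are constructed in section 7.2 and surfaces in section 7.3. We take $T=1$.

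Suppose that a loss $(\omega_r)$ violates one of the three conditions of Proposition 2.3. Let $m_r$ take the values $1,2,3,\dots$ on consecutive blocks of levels. Then $(m_r\omega_r)$ is a loss, and it violates the same condition if the blocks are long enough. It therefore suffices, for every violating loss, to rule out
$$|z_r-z|=o(\omega_rh_r)\quad\text{for some weakly minimal }z\in Y. \tag{7.1}$$
In this section we write $\ell_r=\omega_rh_r$ and $\gamma_r=1/\omega_r$, so that $h_r=\gamma_r\ell_r$.

### 7.1. From sequences of sets to control problems

Fix a vector $e$ with $e+B\subset\operatorname{int}D$.

**Lemma 7.1.** *Fix $A,R>0$. Let $K_r\subset RB$ be nonempty compact sets with $\mathcal H(K_r,K_{r+1})\le Ah_r$, and let $K$ be their limit. There is a problem with $n=p+2$ whose data of level $r$ depend only on $A,R,K_0,\dots,K_r$, and for which every weakly minimal element of $Y$ is a weakly minimal element of $K$.*

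*Proof.* Define $\rho(\eta,y)=\operatorname{dist}(y,K_r)$ for $\eta=h_r$, and interpolate affinely between consecutive values $h_r$. Put $\rho=\operatorname{dist}(y,K)$ for $\eta\le0$ and $\rho=\operatorname{dist}(y,K_0)$ for $\eta\ge1$. Then $\rho$ is $2A$-Lipschitz in $\eta$ and $1$-Lipschitz in $y$.

Let $\chi\ge0$ be a Lipschitz function with integral $1$ that vanishes outside $(0,\frac12)$. Put $\zeta(s)=\min(2,\max(0,2-4s))$. Let $U=RB$, and let $\pi$ be the projection onto $U$. The state is $(s,\eta,y)\in\mathbf R\times\mathbf R\times\mathbf R^p$, with initial value $(0,-\frac12,0)$, and
$$f=\big(1,\ \zeta(s),\ \chi(s)u\big),\qquad L=\chi(s-\tfrac12)\big(\pi(y)+\rho(\eta,\pi(y))\,e\big).$$
Bounds and Lipschitz constants can be fixed in terms of $A$ and $R$.

The running cost vanishes for $s\le\frac12$. For $q\ge1$, the left Riemann sum of $\zeta$ on $[0,\frac12]$ with step $h_q$ is $\frac12+h_q$. Thus $\eta=h_q$ on discrete trajectories of level $q$ once $s\ge\frac12$. At level $0$ the corresponding value is $\frac32$. This proves the assertion about the data.

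On an exact trajectory, $\eta=0$ for $s\ge\frac12$, and $y$ is then constant, with an arbitrary value in $U$. Hence
$$Y=\{y+\operatorname{dist}(y,K)\,e:y\in U\}.$$
It follows that $K\subset Y\subset K\cup(K+\operatorname{int}D)$, which proves the last assertion. ∎

Let $k\in\{1,2\}$ with $k<p$. Identify $\mathbf R^k$ with a subspace orthogonal to $e$, put $\kappa=|e|$, and write $(x,t)$ for $x+te/\kappa$. Then $(x,t)\in\operatorname{int}D$ whenever $t>\kappa|x|$.

We shall construct smooth functions $G_r$ on $\mathbf R^k$ with
$$G_0(x)=M\sqrt{1+|x|^2},\qquad|G_{r+1}-G_r|\le Ah_r,\qquad|\nabla^2G_r|\le A'\gamma_r/\ell_r . \tag{7.2}$$
Here $A$ is an absolute constant, $M(\sqrt2-1)>\kappa+4A$, and $A'$ is independent of $r$. Let $K_r$ be the graph of $G_r$ over the closed unit ball, and apply Lemma 7.1 with $R=1+2M+2A$.

Given a procedure and its seed, let $x_r$ be the point of the closed unit ball of $\mathbf R^k$ nearest to $z_r$. It depends only on $G_0,\dots,G_r$.

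**Lemma 7.2.** *If (7.1) and (7.2) hold, then*
$$|x_{r+1}-x_r|=o(\ell_r)\qquad\text{and}\qquad\sup_r|\nabla G_r(x_r)|<\infty. \tag{7.3}$$

*Proof.* Let $G=\lim G_r$, so that $|G-G_r|\le2Ah_r$. By Lemma 7.1, $z=(x,G(x))$ is weakly minimal in the graph of $G$ over the unit ball. We have $|x_r-x|=o(\ell_r)$, which gives the first assertion.

On the unit sphere, $G>G(0)+\kappa$. Hence $|x|<1$. For large $r$ and every unit vector $v$, weak minimality gives $G(x+\ell_rv)\ge G(x)-\kappa\ell_r$. Taylor's formula for $G_r$ now yields
$$|\nabla G_r(x)|\le\kappa+(4A+A'/2)\gamma_r .$$
Finally, $|\nabla G_r(x_r)-\nabla G_r(x)|=o(\gamma_r)$. ∎

Against randomized procedures we choose the sequence $(G_r)$ at random, independently of the seed, with finitely many possibilities at each level. The event (7.3) is then jointly measurable. By Fubini's theorem, it is enough to show that it has probability zero for each fixed seed.

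### 7.2. Oscillating curves

One family of curves gives two of the three lower bounds.

**Proposition 7.3.** *If $\sum1/\omega_r=\infty$, every deterministic procedure has a problem on which (7.1) is false. If $\liminf\omega_r/\log r=0$, every randomized procedure has a problem on which (7.1) is almost surely false.*

*Proof.* Take $k=1$ and
$$G_{r+1}(x)=G_r(x)+h_r\sin(x/\ell_r+\theta_r),\qquad\theta_r\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$
The ratio of consecutive terms of the sequence $h_r/\ell_r^2=\gamma_r/\ell_r$ tends to $2$. Hence (7.2) holds with $A=1$.

At least one of the four values of $\theta_r$ gives
$$|G_{r+1}'(x_r)|\ge|G_r'(x_r)|+\gamma_r/\sqrt2 .$$
Let $\theta_r^*$ be the smallest such value. It depends only on $\theta_0,\dots,\theta_{r-1}$. Call the level $r$ *aligned* if $\theta_r=\theta_r^*$. If (7.3) holds, then by (7.2) every large aligned $r$ satisfies
$$|G_{r+1}'(x_{r+1})|\ge|G_r'(x_r)|+\gamma_r/2 .$$
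Thus (7.3) forces the sums of $\gamma_r$ over blocks of consecutive aligned levels to be bounded.

Against a deterministic procedure, choose $\theta_r=\theta_r^*$ at every level. The sums are unbounded when $\sum\gamma_r=\infty$.

For the second assertion, choose the $\theta_r$ independently and uniformly. The levels are then aligned independently, each with probability $1/4$. For large $N$ put $m=\lfloor\frac14\log N\rfloor$, so that $4^{-m}\ge N^{-1/2}$. The probability that no block of $m$ consecutive levels below $N$ is aligned is at most $\exp(-\lfloor N/m\rfloor N^{-1/2})$, which is summable in $N$.

Almost surely, such a block therefore exists for every large $N$. Its sum is at least $m/\omega_N$, and these numbers are unbounded by hypothesis. ∎

### 7.3. Corrugated surfaces

A random perturbation of a gradient, of size $\gamma$ and mean zero, raises its squared norm by $\gamma^2$ on average. To keep the procedure from undoing this gain, we arrange that $|\nabla G|^2$ varies by only $O(\gamma^2)$ over a distance $\ell$. This is possible with two variables, because the perturbation can oscillate across the gradient and vary slowly along it.

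**Lemma 7.4.** *There is an absolute constant $C_0$ with the following property. Let $\gamma,\ell>0$, and let $G$ be smooth on $\mathbf R^2$ with*
$$|\nabla^2G|\le\frac{\gamma}{10\ell},\qquad|\nabla^2G\,\nabla G|\le\frac{\gamma^2}{10\ell}. \tag{7.4}$$
*There are finitely many smooth functions $w_i$ such that $\sum_i|\nabla w_i|^2\ge\gamma^2$ on the closed unit disc. For every choice of signs, $w=\sum_i\pm w_i$ and $\tilde G=G+w$ satisfy, on $\mathbf R^2$,*
$$|w|\le C_0\gamma\ell,\qquad|\nabla w|\le C_0\gamma,\qquad|\nabla^2\tilde G|\le\frac{C_0\gamma}\ell,\qquad|\nabla^2\tilde G\,\nabla\tilde G|\le\frac{C_0\gamma^2}\ell. \tag{7.5}$$

*Proof.* Step 1: Ellipses. Put $v=\nabla G$ and
$$E(c)=\{\ell(\zeta+t\,v(c)/\gamma):\ \zeta\in\mathbf R^2,\ t\in\mathbf R,\ |\zeta|^2+t^2\le1\}.$$
This ellipse contains $\ell B$ and the point $\ell v(c)/\gamma$. It has a semiaxis of length $\ell$ orthogonal to $v(c)$. If $|v(x)-v(c)|\le m\gamma$, then $E(x)\subset(1+m)E(c)$. We claim that
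$$x\in c+2E(c)\quad\Longrightarrow\quad|v(x)-v(c)|\le\gamma. \tag{7.6}$$
Write $x-c=2\ell(\zeta+tv(c)/\gamma)$, and put $\Delta(s)=v(c+s(x-c))-v(c)$. With the derivatives of $G$ evaluated at $c+s(x-c)$,
$$\Delta'=2\ell\,\nabla^2G\,\zeta+\frac{2\ell t}\gamma\big(\nabla^2G\,\nabla G-\nabla^2G\,\Delta\big).$$
By (7.4), $|\Delta'|\le(2\gamma+|\Delta|)/5$. Gronwall's inequality gives $|\Delta(1)|\le2\gamma(\exp(1/5)-1)<\gamma$, proving (7.6).

Step 2: A covering. Choose a maximal family of points $c_i$ in the closed unit disc for which the sets $c_i+\frac14E(c_i)$ are disjoint. The family is finite.

For $x$ in the disc, $x+\frac14E(x)$ meets some $c_i+\frac14E(c_i)$. By (7.6), $|v(x)-v(c_i)|\le2\gamma$. Hence $E(x)\subset3E(c_i)$ and $x\in c_i+E(c_i)$. So the sets $c_i+E(c_i)$ cover the disc.

If a point $x\in\mathbf R^2$ lies in $c_i+2E(c_i)$, then $\frac12E(x)\subset E(c_i)\subset2E(x)$. The set $c_i+\frac14E(c_i)$ thus lies in $x+\frac92E(x)$ and contains a translate of $\frac18E(x)$. Comparing areas shows that $x$ lies in at most $36^2$ of the sets $c_i+2E(c_i)$.

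Step 3: The perturbations. Fix a smooth function $\psi$ supported in $2B$, with $\psi(\xi)=\xi_1$ near $B$. Let $\Lambda_i$ be a linear map of $B$ onto $E(c_i)$ that sends the coordinate vectors to orthogonal semiaxes, the first of length $\ell$. Put
$$w_i(x)=\gamma\ell\,\psi\big(\Lambda_i^{-1}(x-c_i)\big).$$
On $c_i+E(c_i)$ we have $|\nabla w_i|=\gamma$, which gives the lower bound.

Since $|\Lambda_i^{-1}|\le1/\ell$ and $|\Lambda_i^{-1}v(c_i)|\le\gamma/\ell$, we have, with absolute constants,
$$w_i=O(\gamma\ell),\quad\nabla w_i=O(\gamma),\quad\nabla^2w_i=O(\gamma/\ell),\quad\nabla^2w_i\,v(c_i)=O(\gamma^2/\ell).$$
By (7.6), also $\nabla^2w_i\,\nabla G=O(\gamma^2/\ell)$. Bounded overlap transfers this estimate and the first three to $w$. Now (7.5) follows from (7.4) and
$$\nabla^2\tilde G\,\nabla\tilde G=\nabla^2G\,\nabla G+\nabla^2w\,\nabla G+\nabla^2\tilde G\,\nabla w .\qquad∎$$

**Proposition 7.5.** *If $p\ge3$ and $\sum1/\omega_r^2=\infty$, every randomized procedure has a problem on which (7.1) is almost surely false.*

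*Proof.* Step 1: The random surface. Take $k=2$ and $A=C_0$. Fix $N$ with $2^N>10C_0$, and put $r_j=r_0+jN$. Over $N$ levels, both $\gamma_r/\ell_r$ and $\gamma_r^2/\ell_r$ are multiplied by a factor that tends to $2^N$. Choose $r_0$ so large that these factors exceed $10C_0$ from $r_0$ on, and that $G_0$ satisfies (7.4) with $(\gamma_{r_0},\ell_{r_0})$.

Put $G_r=G_0$ for $r\le r_0$. Given $G_{r_j}$, apply Lemma 7.4 with $(\gamma_{r_j},\ell_{r_j})$ and independent fair signs. Put $G_r=\tilde G$ for $r_j<r\le r_{j+1}$. By the choice of $r_0$, (7.5) implies (7.4) at level $r_{j+1}$. The construction therefore continues, and it satisfies (7.2).

Step 2: Growth of the gradient. Fix the seed of the procedure. Write $\bar\gamma_j=\gamma_{r_j}$. By monotonicity, $\sum\bar\gamma_j^2=\infty$. Put
$$X_j=|\nabla G_{r_j}(x_{r_j})|^2,\qquad X_j'=|\nabla G_{r_{j+1}}(x_{r_j})|^2 .$$
Let $\mathcal F_j$ be generated by the signs used to build $G_{r_j}$. The point $x_{r_j}$ is $\mathcal F_j$-measurable, and the next signs are independent and fair. Hence
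$$\mathbf E[X_j'\mid\mathcal F_j]=X_j+\sum_i|\nabla w_i(x_{r_j})|^2\ge X_j+\bar\gamma_j^2. \tag{7.7}$$
The last estimate of (7.5) gives
$$|X_{j+1}-X_j'|\le2C_0\bar\gamma_j^2\,|x_{r_{j+1}}-x_{r_j}|/\ell_{r_j}.$$
Consequently, if (7.3) holds, there are integers $j_0$ and $Q$ such that
$$X_j\le Q\quad\text{and}\quad X_{j+1}\ge X_j'-\bar\gamma_j^2/2\qquad\text{for all }j\ge j_0. \tag{7.8}$$

Fix $j_0$ and $Q$. Let $\Omega_j\in\mathcal F_j$ be the event that the first inequality in (7.8) holds for the indices $j_0,\dots,j$, and the second for $j_0,\dots,j-1$. These events decrease with $j$. On $\Omega_j$ we have $X_j'\le(\sqrt Q+C_0)^2$. Telescoping up to the last $j\le m$ for which $\Omega_j$ occurs gives
$$\sum_{j=j_0}^m\mathbf 1_{\Omega_j}\big(X_j'-X_j-\bar\gamma_j^2/2\big)\le(\sqrt Q+C_0)^2 .$$
Taking expectations and using (7.7), we obtain $\sum_j\Pr(\Omega_j)\bar\gamma_j^2<\infty$. Hence $\Pr(\Omega_j)\to0$, and (7.8) has probability zero. A countable union over $j_0$ and $Q$ shows that (7.3) has probability zero. ∎

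This completes the proof of Proposition 2.3.

## 8. Extensions

Procedures A, B, and C use the control problem only through the estimate $\mathcal H(Y_r+D,Y+D)\le Ch_r$ with a known constant. They apply to any scheme that produces compact sets with this property. Procedures A and B do not need $D$ to have interior points.

The lower bounds likewise apply to any method that learns a compact set through Hausdorff approximations with error $O(2^{-r})$. In that setting, Proposition 2.3(i) says that deterministically computing a minimal element with a loss of $\log_2\omega_r+O(1)$ bits out of $r$ is possible exactly when $\sum1/\omega_r<\infty$. A summability condition of the same form occurs, for a different problem, in the study of computations from random oracles [1].

The examples of section 7 have running costs that are only Lipschitz, and objective spaces that are not convex. They are not required to satisfy the assumption of [10, Proposition 3.9] that all weakly minimal elements are minimal, which the convergence result [10, Proposition 5.7] does not use either. We make no claim about optimal rates under that assumption, for smooth or convex problems, or for procedures that evaluate $L$ away from the discrete trajectories.
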